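\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cond}[1]{\par\smallskip\emph{Condition} #1.~~}
\newenvironment{stmt}[1]{\par\medskip\noindent{\bf #1.} \itshape}{\par\medskip}
\newenvironment{pf}[1]{\par\medskip\noindent\emph{Proof of #1.} }{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF SIGN CONSISTENCY FOR\\[2pt]
REGULARIZATION AFTER RETENTION\\[2pt]
IN GAUSSIAN LINEAR MODELS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
In ultrahigh dimensional regression, regularization after retention is a Lasso that does not penalize predictors with large marginal coefficients. Weng, Feng and Qiao proved that it is sign consistent for Gaussian design and errors, with a suitable nonrandom threshold and penalty level. They assume growth, variance, eigenvalue and signal strength bounds, and an irrepresentable condition that omits the marginally strong signals. We give a short, self-contained proof of this theorem and of its three-step extension, under the original hypotheses. The proof rests on the fact that the penalty on a predictor is determined by that predictor and the response alone. For the two-step estimator, this removes the union bound over retention sets. The only tail inequalities used are Markov's inequality and the normal tail bound.

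\medskip
\noindent{\it Key words and phrases:} Irrepresentable condition, Lasso, random design, retention, sign consistency.
\end{quotation}

\section{Introduction}

When a regression has far more predictors than observations, a basic task is to find the few that matter. The Lasso (Tibshirani, 1996) is a standard tool for this task, and its ability to recover the signs of the coefficients is well understood (Meinshausen and B\"uhlmann, 2006; Zhao and Yu, 2006; Wainwright, 2009). Recovery depends on an irrepresentable condition, which limits the correlation between relevant and irrelevant predictors.

Many procedures improve on the Lasso by treating predictors unequally. Sure independence screening (Fan and Lv, 2008; Fan and Song, 2010) discards the marginally weak ones. The adaptive Lasso (Zou, 2006; Zhou et al., 2009) weights the penalty by a preliminary estimate. Other methods lift the penalty from a set that is found by a first Lasso fit (Zhang, 2009) or is known in advance (Vaswani and Lu, 2010).

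Regularization after retention (RAR), due to Weng, Feng and Qiao (2019), lifts the penalty from the marginally strong predictors. Their main theorem concerns Gaussian design and errors. It shows, under the conditions recalled in Section 3, that RAR is sign consistent even though the marginally strong signals are left out of the irrepresentable condition. A second theorem treats a three-step version, RAR+, which tolerates a few wrongly retained predictors. The apparent obstacle in both is that the same data choose the penalty and fit the model. The original proof, the only one we know of, handles this by making the analysis of Wainwright (2009) uniform over exponentially many retention sets. It also relies on concentration inequalities for inverse Wishart matrices and on a theorem of Fan and Song (2010) for generalized linear models.

In this paper we observe that, for RAR, this obstacle is absent. Whether a predictor is retained depends only on its own column and on the response. Hence the RAR problem restricted to the true support, \emph{random penalty included}, does not involve the irrelevant columns. We can condition on the relevant columns and the response, and treat the penalty as fixed. A device of Meinshausen and B\"uhlmann (2006), which bounds the restricted residual by the response, then controls the irrelevant predictors with one normal tail bound. Two second moments control the relevant ones. The same lemmas, applied twice, give the theorem for RAR+. Both theorems are proved as originally stated, and no result from the papers above is assumed.

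Section 2 sets up the model and states three lemmas on the weighted Lasso. Section 3 recalls the estimators, states the theorems, and compares our argument with earlier ones. Section 4 discusses its limits. Section 5 contains all the proofs.

\section{Model Setup and the Weighted Lasso}

This section fixes notation and collects the facts about the Lasso that we need.

\subsection{Model and Notation}

We observe
\[
Y=X\beta+\varepsilon ,
\]
where the rows of the $n\times p$ matrix $X$ are independent $N(0,\Sigma)$ vectors and $\varepsilon\sim N(0,I_n)$ is independent of $X$. As in Weng et al.\ (2019), $\Sigma$ has unit diagonal. The set of signals $S=\{j:\beta_j\ne0\}$ has size $s\ge1$, and the other predictors are called noises. Put
\[
v=\mathrm{var}(Y_1)=1+\beta_S^T\Sigma_{SS}\beta_S,\qquad \beta_{\min}=\min_{j\in S}|\beta_j| .
\]
All these quantities may depend on $n$.

For a matrix $M$, we write $M^j$ for column $j$, $M_A$ for the columns in $A$, and $M_{AD}$ for the block with rows in $A$ and columns in $D$. Further, $\|M\|_\infty$ is the largest absolute row sum, $\|M\|_F$ is the Frobenius norm, and $\Lambda_{\min}(M)$ is the least eigenvalue. A norm over an empty index set is zero. The normal tail bound states that a centered normal variable $\xi$ with variance at most $\tau^2$ satisfies $\pr(|\xi|\ge t)\le2\exp\{-t^2/(2\tau^2)\}$ for $t>0$.

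\subsection{The Weighted Lasso on a Subset of Predictors}

For weights $w_1,\dots,w_p\ge0$, let
\[
f(b)=(2n)^{-1}\|Y-Xb\|_2^2+\sum_{j=1}^p w_j|b_j| .
\]
Let $A\supseteq S$ be such that $X_A$ has full column rank. On the vectors supported in $A$, the function $f$ is strictly convex and coercive, so it has a unique minimizer $\bar\beta$ there. We call $\bar\beta$ the \emph{fit on $A$}, and write
\[
r=Y-X\bar\beta,\qquad g=n^{-1}X^Tr .
\]
The first lemma is the standard deterministic optimality criterion.

\begin{stmt}{Lemma 1}
{\rm(a)} We have $\|r\|_2\le\|Y\|_2$, and $|g_k|\le w_k$ for all $k\in A$.

\noindent{\rm(b)} If $D\supseteq A$ and $|g_j|<w_j$ for all $j\in D\setminus A$, then $\bar\beta$ is the unique minimizer of $f$ among vectors supported in $D$.
\end{stmt}

The second lemma controls $g$ outside $A$. Under its hypotheses $X_A$ has full column rank almost surely, so the fit is defined.

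\begin{stmt}{Lemma 2}
Let $A\supseteq S$ be nonrandom, with $|A|\le n$ and $\Sigma_{AA}$ invertible. Suppose that $w_A$ is a measurable function of $(X_A,Y)$. Then, for $t>0$, the fit on $A$ satisfies
\[
\pr\Big(\|g_{A^c}-\Sigma_{A^cA}\Sigma_{AA}^{-1}g_A\|_\infty\ge t,\ \ \|Y\|_2^2\le 2nv\Big)\le 2p\exp\{-nt^2/(4v)\}.
\]
\end{stmt}

The third lemma controls the estimation error.

\begin{stmt}{Lemma 3}
Let $U\supseteq S$ be a nonrandom set of size $u$ with $\Lambda_{\min}(\Sigma_{UU})\ge C_{\min}>0$, and let $\lambda>0$. Outside an event of probability at most $8u^2/(nC_{\min}^2)+1/(n\lambda^2)$, the fit on every $A$ with $S\subseteq A\subseteq U$, for every choice of weights in $[0,\lambda]$, satisfies
\[
\|\bar\beta-\beta\|_2\le 4\lambda u^{1/2}/C_{\min}.
\]
\end{stmt}

\section{Estimators and Theory}

The estimators, conditions and theorems in this section are those of Weng et al.\ (2019). For ease of comparison we keep their numbering of the conditions, which starts at 5 for these results.

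\subsection{The Two-Step Estimator}

Fix a nonrandom threshold $\gamma_n>0$ and a nonrandom penalty level $\lambda_n>0$.

\smallskip
\emph{Step 1.} (Retention) Let $x^j$ be the column $X^j$ with its sample mean subtracted, and set
\[
\hat\beta^M_j=(x^j)^TY/\|x^j\|_2^2,\qquad \hat R=\{j:|\hat\beta_j^M|\ge\gamma_n\}.
\]

\emph{Step 2.} (Regularization) The RAR estimator $\check\beta$ minimizes $f$ over $\mathbb R^p$ with the weights
\begin{equation}\label{w}
w_j=\lambda_n\,1\{j\notin\hat R\}=\lambda_n\,1\{|\hat\beta_j^M|<\gamma_n\}.
\end{equation}

By \eqref{w}, \emph{the weight $w_j$ is a function of $(X^j,Y)$}. The hypothesis on the weights in Lemma 2 therefore holds for every nonrandom $A$.

\subsection{Concentration in the Retention Step}

Let $\beta_j^M=(\Sigma\beta)_j$ be the covariance of predictor $j$ with the response. Fix constants $0<\kappa<1/2$ and $c_1>0$.

\cond{5} $\|\Sigma\beta\|_\infty=O(n^{(1-2\kappa)/8})$.

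\cond{6} $\beta_S^T\Sigma_{SS}\beta_S=O(1)$.

\smallskip
Condition 6 says that $v=O(1)$. The following bound needs neither condition.

\begin{stmt}{Proposition 1}
For $n\ge2$ and $t>0$,
\[
\pr\Big(\max_{j}|\hat\beta_j^M-\beta_j^M|\ge t\Big)\le 2p\,(1+t^2/v)^{-(n-1)/2}.
\]
Consequently, if $v=O(1)$ and $\log p=o(n^{1-2\kappa})$, then $\pr(B)\to1$, where
\[
B=\Big\{\max_j|\hat\beta_j^M-\beta_j^M|<c_1n^{-\kappa},\ \ \|Y\|_2^2\le2nv\Big\}.
\]
\end{stmt}

\subsection{Sign Consistency of the Two-Step Estimator}

Let $\zeta_n=\|\Sigma_{S^cS}\beta_S\|_\infty=\|\beta^M_{S^c}\|_\infty$. The threshold and the set of marginally strong signals are
\begin{equation}\label{R}
\gamma_n=\zeta_n+c_1n^{-\kappa},\qquad R=\{j\in S:|\beta_j^M|>\zeta_n+2c_1n^{-\kappa}\}.
\end{equation}

\cond{7} $\log p=O(n^{a_1})$ and $s=O(n^{a_2})$, with $0<a_1<(1-2\kappa)/4$, $a_2>0$ and $\max(a_1,a_2)+a_2<1$.

\cond{8} $\Lambda_{\min}(\Sigma_{SS})\ge C_{\min}>0$.

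\cond{9} $\|(\Sigma_{S^cS}\Sigma_{SS}^{-1})_{S\setminus R}\|_\infty\le1-\gamma$ for a constant $\gamma\in(0,1]$.

\cond{10} $\beta_{\min}\ge Cn^{-\delta+a_2/2}$, with $0<\delta<\{1-\max(a_1,a_2)\}/2$ and $C$ a sufficiently large constant.

\smallskip
As in the original proof, the required size of $C$ depends on $C_{\min}$ and on the constants implicit in the orders of $s$ and of the penalty levels.

\begin{stmt}{Theorem 1}
Assume the model of Section 2.1 and Conditions 5--10, with $\gamma_n$ and $R$ given by \eqref{R}. If $\lambda_n\asymp n^{-\delta}$, then
\[
\pr\big(\check\beta\mbox{ is unique and }\sign(\check\beta)=\sign(\beta)\big)\to1\quad\mbox{as }n\to\infty .
\]
\end{stmt}

The original statement also assumes $s\to\infty$, which we do not need. Apart from Conditions 8 and 9, the proof uses only that
\begin{equation}\label{used}
\begin{gathered}
v=O(1),\qquad s^2=o(n),\qquad \log p=o(n^{1-2\kappa}),\qquad \log(2p)=o(n\lambda_n^2),\\
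\beta_{\min}>4\lambda_ns^{1/2}/C_{\min}\quad\mbox{for large }n .
\end{gathered}
\end{equation}
In particular, Condition 5 plays no role, and the bound $a_1<(1-2\kappa)/4$ may be relaxed to $a_1<1-2\kappa$.

\subsection{The Redemption Step}

Now let $\gamma_n>0$ be any nonrandom threshold, so that noises may be retained. A third step, with a nonrandom penalty level $\lambda_n^*$, serves to remove them.

\smallskip
\emph{Step 3.} (Redemption) Let $Q=\{j\notin\hat R:\check\beta_j\ne0\}$. The RAR+ estimator $\tilde\beta$ minimizes $f$ among vectors supported in $\hat R\cup Q$, with the weights
\begin{equation}\label{wstar}
w_j=\lambda_n^*\,1\{j\in\hat R\}.
\end{equation}

Again $w_j$ is a function of $(X^j,Y)$. The strong signals and strong noises are now
\begin{equation}\label{RZ}
\begin{split}
R&=\{j\in S:|\beta_j^M|\ge\gamma_n+c_1n^{-\kappa}\},\\
Z&=\{j\notin S:|\beta_j^M|\ge\gamma_n-c_1n^{-\kappa}\}.
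\end{split}
\end{equation}
Write $z=|Z|$.

\cond{11} $\Lambda_{\min}(\Sigma_{S\cup Z,S\cup Z})\ge C_{\min}>0$.

\cond{12} $\|(\Sigma_{A^cA}\Sigma_{AA}^{-1})_{S\setminus R}\|_\infty\le1-\gamma$ whenever $S\subseteq A\subseteq S\cup Z$, for a constant $\gamma>0$.

\cond{13} $\|\Sigma_{ZS}\Sigma_{SS}^{-1}\|_\infty\le1-\alpha$ for a constant $\alpha>0$.

\begin{stmt}{Theorem 2}
Assume the model of Section 2.1 and Conditions 5--7 and 10--13, with $R$ and $Z$ given by \eqref{RZ}. If $z=O(n^{a_2})$ and $\lambda_n\asymp\lambda_n^*\asymp n^{-\delta}$, then
\[
\pr\big(\tilde\beta\mbox{ is unique and }\sign(\tilde\beta)=\sign(\beta)\big)\to1\quad\mbox{as }n\to\infty .
\]
\end{stmt}

The original statement assumes $s\to\infty$ and $z/s\to0$. The latter implies $z=O(n^{a_2})$ by Condition 7.

\subsection{Connections to Earlier Proofs}

Fitting on the true support and then checking the other coordinates is the primal--dual witness method (Wainwright, 2009). We claim no novelty for Lemma 1; a similar direct proof of uniqueness appears, for example, in Mesforush and Parhi (2026). The proof of Lemma 2, including the use of $\|r\|_2\le\|Y\|_2$, is the argument of Meinshausen and B\"uhlmann (2006, proof of Theorem 1) for the ordinary Lasso. Our contribution is to notice that this argument applies unchanged to the data-dependent weights \eqref{w} and \eqref{wstar}, and that only routine moment computations are then left.

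Three parts of the proof of Weng et al.\ (2019) drop out. First, they solve a restricted problem for each of the up to $2^s$ sets between $R$ and $S$, and control all the solutions at once. For Theorem 1 we solve one problem. For Theorem 2 we keep their union bound over subsets of $Z$, but need none over subsets of $S$.

Second, they write $g_{S^c}$ in closed form through $(X_S^TX_S)^{-1}$ and a projection matrix, and bound its conditional variance by Wishart and chi-squared concentration. Here the inequality $f(\bar\beta)\le f(0)$ replaces that computation. It loses only a constant factor, because $v$ is bounded. The Gram matrix enters only in Lemma 3, where a second moment suffices because Condition 7 forces $s^2=o(n)$.

Third, they treat the retention step by verifying the hypotheses of a theorem of Fan and Song (2010). In the present model each marginal regression is itself a normal linear model, and Proposition 1 follows directly.

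\section{Discussion}

Like the original theorems, ours concern Gaussian data and a nonrandom threshold. Normality is what turns zero correlation into independence in Lemma 2 and Proposition 1. The permutation threshold that Weng et al.\ (2019) recommend in practice depends on all columns of $X$, so it is not covered.

The theorems assert no rate of convergence, and we have not sought the best one. Markov's inequality gives polynomially small error probabilities, and the bound $\|r\|_2\le\|Y\|_2$ is too crude to give sharp constants like those of Wainwright (2009).

\section{Proofs}

\begin{pf}{Lemma 1}
The inequalities $(2n)^{-1}\|r\|_2^2\le f(\bar\beta)\le f(0)$ give $\|r\|_2\le\|Y\|_2$. For $k\in A$, optimality in coordinate $k$ says that $g_k$ is a subgradient of $x\mapsto w_k|x|$ at $\bar\beta_k$. That is, $|g_k|\le w_k$ and $g_k\bar\beta_k=w_k|\bar\beta_k|$. This proves (a).

The last equality also holds for $k\notin A$, where $\bar\beta_k=0$. Expanding the squared norm of $Y-Xb=r-X(b-\bar\beta)$ therefore gives
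\[
f(b)-f(\bar\beta)=(2n)^{-1}\|X(b-\bar\beta)\|_2^2+\sum_{j=1}^p(w_j|b_j|-g_jb_j).
\]
For $b$ supported in $D$, every term on the right is nonnegative. If all of them vanish, then $b_{D\setminus A}=0$ and $X_A(b-\bar\beta)_A=0$, so $b=\bar\beta$. This proves (b).
\end{pf}

\begin{pf}{Lemma 2}
Let $W=X_{A^c}-X_A\Sigma_{AA}^{-1}\Sigma_{AA^c}$, so that
\[
g_{A^c}-\Sigma_{A^cA}\Sigma_{AA}^{-1}g_A=n^{-1}W^Tr .
\]
The matrix $W$ and the pair $(X_A,\varepsilon)$ are jointly normal and uncorrelated. Since $Y=X_A\beta_A+\varepsilon$, it follows that $W$ is independent of $(X_A,Y)$. Each column of $W$ has independent centered normal entries of variance at most one.

The residual $r$ is determined by $(X_A,Y,w_A)$, and hence by $(X_A,Y)$. Given $(X_A,Y)$, each coordinate of $n^{-1}W^Tr$ is therefore centered normal with variance at most $\|r\|_2^2/n^2\le\|Y\|_2^2/n^2$. When $\|Y\|_2^2\le2nv$, this is at most $2v/n$. Apply the normal tail bound and sum over the coordinates.
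\end{pf}

\begin{pf}{Lemma 3}
Let $\hat\Sigma=n^{-1}X^TX$. We have $E(\hat\Sigma_{jk}-\Sigma_{jk})^2=(1+\Sigma_{jk}^2)/n\le2/n$ and $E\|n^{-1}X_U^T\varepsilon\|_2^2=u/n$. By Markov's inequality, outside an event of the stated probability,
\[
\|\hat\Sigma_{UU}-\Sigma_{UU}\|_F\le C_{\min}/2,\qquad \|n^{-1}X_U^T\varepsilon\|_2\le\lambda u^{1/2}.
\]
The first bound gives $\Lambda_{\min}(\hat\Sigma_{AA})\ge\Lambda_{\min}(\hat\Sigma_{UU})\ge C_{\min}/2$. Both $\bar\beta$ and $\beta$ are supported in $A$, so the definition of $g$ gives
\[
\hat\Sigma_{AA}(\bar\beta-\beta)_A=n^{-1}X_A^T\varepsilon-g_A .
\]
By Lemma 1(a), the right side has Euclidean norm at most $2\lambda u^{1/2}$. The claim follows.
\end{pf}

\begin{pf}{Proposition 1}
The vector $\eta=Y-\beta_j^MX^j$ is jointly normal with $X^j$ and uncorrelated with it, hence independent of it. Its entries are independent and centered, with variance at most $v$. Since $(x^j)^TX^j=\|x^j\|_2^2$, we have $\hat\beta_j^M-\beta_j^M=(x^j)^T\eta/\|x^j\|_2^2$. Given $X^j$, this is centered normal with variance at most $v/\|x^j\|_2^2$. As $\|x^j\|_2^2\sim\chi^2_{n-1}$,
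\[
\pr(|\hat\beta_j^M-\beta_j^M|\ge t)\le2E\exp\{-t^2\|x^j\|_2^2/(2v)\}=2(1+t^2/v)^{-(n-1)/2}.
\]
Summing over $j$ gives the first claim. For $t=c_1n^{-\kappa}$ and $v=O(1)$, the sum is at most $2p\exp(-cn^{1-2\kappa})$ for some $c>0$ and all large $n$. Finally, $\|Y\|_2^2/(nv)$ has mean $1$ and variance $2/n$, so it exceeds $2$ with probability at most $2/n$.
\end{pf}

\begin{pf}{Theorem 1}
Conditions 6, 7 and 10 imply \eqref{used}, because $2a_2<1$, $n\lambda_n^2\asymp n^{1-2\delta}$ with $1-2\delta>a_1$, and $\lambda_ns^{1/2}=O(n^{-\delta+a_2/2})$.

Let $\bar\beta$ be the fit on $S$ with the weights \eqref{w}. Apply Proposition 1, Lemma 2 with $A=S$ and $t=\gamma\lambda_n$, and Lemma 3 with $U=S$ and $\lambda=\lambda_n$. By \eqref{used}, with probability tending to one, $B$ occurs and
\begin{equation}\label{A1}\tag{A1}
\|g_{S^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}g_S\|_\infty<\gamma\lambda_n,\qquad \|\bar\beta-\beta\|_2<\beta_{\min}.
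\end{equation}
On $B$, the choice \eqref{R} gives $R\subseteq\hat R\subseteq S$. So the weights vanish on $R$ and equal $\lambda_n$ on $S^c$. By Lemma 1(a), $g_R=0$ and $\|g_S\|_\infty\le\lambda_n$. Condition 9 and \eqref{A1} now give
\[
\|g_{S^c}\|_\infty<(1-\gamma)\lambda_n+\gamma\lambda_n=\lambda_n .
\]
By Lemma 1(b) with $D=\{1,\dots,p\}$, the estimator $\check\beta$ is unique and equals $\bar\beta$. It vanishes off $S$, and by \eqref{A1} it has the signs of $\beta$ on $S$.
\end{pf}

\begin{pf}{Theorem 2}
Let $U=S\cup Z$, so that $u=|U|=O(n^{a_2})$. As in the last proof, \eqref{used} holds with $u$ in place of $s$, both for $\lambda_n$ and for $\lambda_n^*$. Also $z=o(n\lambda_n^2)$, because $a_2<1-2\delta$.

By Proposition 1 and Lemma 3, we may assume that $B$ occurs and that every fit on a set $A$ with $S\subseteq A\subseteq U$, with weights \eqref{w} or \eqref{wstar}, has the signs of $\beta$ on $S$. On $B$, the definitions \eqref{RZ} give $R\subseteq\hat R\subseteq U$.

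\smallskip
\emph{Step} I.~~Use the weights \eqref{w}, and apply Lemma 2 with $t=\gamma\lambda_n$ to each of the $2^z$ nonrandom sets $A$ between $S$ and $U$. Outside a further event of probability at most $2^{z+1}p\exp\{-\gamma^2n\lambda_n^2/(4v)\}\to0$, the fit on each such $A$ satisfies
\begin{equation}\label{A2}\tag{A2}
\|g_{A^c}-\Sigma_{A^cA}\Sigma_{AA}^{-1}g_A\|_\infty<\gamma\lambda_n .
\end{equation}
In particular this holds for $A=S\cup\hat R$. The weights vanish on $\hat R\supseteq R\cup(A\setminus S)$ and equal $\lambda_n$ on $A^c$. By Lemma 1(a), $g_A$ is supported in $S\setminus R$ and $\|g_A\|_\infty\le\lambda_n$. Condition 12 and \eqref{A2} give $\|g_{A^c}\|_\infty<\lambda_n$. By Lemma 1(b), $\check\beta$ is unique and equals the fit on $A$. It is thus nonzero on $S$ and zero off $A$, whence $\hat R\cup Q=S\cup\hat R$.

\smallskip
\emph{Step} II.~~Now let $\bar\beta$ be the fit on $S$ with the weights \eqref{wstar}, so that $\|g_S\|_\infty\le\lambda_n^*$. By Condition 13 and Lemma 2 with $t=\alpha\lambda_n^*$, with probability tending to one,
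\[
\|g_Z\|_\infty<(1-\alpha)\lambda_n^*+\alpha\lambda_n^*=\lambda_n^* .
\]
Let $D=\hat R\cup Q$. By Step I, $D\supseteq S$ and $D\setminus S\subseteq\hat R\cap Z$, so $|g_j|<\lambda_n^*=w_j$ on $D\setminus S$. By Lemma 1(b), $\tilde\beta$ is unique and equals $\bar\beta$, which vanishes off $S$ and has the signs of $\beta$ on $S$.
\end{pf}

\section*{References}
\begin{description}
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\it Journal of the Royal Statistical Society, Series B} {\bf 70}, 849--911.
\item Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. {\it The Annals of Statistics} {\bf 38}, 3567--3604.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. {\it The Annals of Statistics} {\bf 34}, 1436--1462.
\item Mesforush, S. and Parhi, R. (2026). Lasso universality under linearly dependent covariates in the sparse regime. arXiv:2608.08390.
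\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it Journal of the Royal Statistical Society, Series B} {\bf 58}, 267--288.
\item Vaswani, N. and Lu, W. (2010). Modified-CS: Modifying compressive sensing for problems with partially known support. {\it IEEE Transactions on Signal Processing} {\bf 58}, 4595--4607.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Transactions on Information Theory} {\bf 55}, 2183--2202.
\item Weng, H., Feng, Y. and Qiao, X. (2019). Regularization after retention in ultrahigh dimensional linear regression models. {\it Statistica Sinica} {\bf 29}, 387--407. arXiv:1311.5625.
\item Zhang, T. (2009). Some sharp performance bounds for least squares regression with $L_1$ regularization. {\it The Annals of Statistics} {\bf 37}, 2109--2144.
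\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. {\it Journal of Machine Learning Research} {\bf 7}, 2541--2563.
\item Zhou, S., van de Geer, S. and B\"uhlmann, P. (2009). Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. arXiv:0903.2515.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. {\it Journal of the American Statistical Association} {\bf 101}, 1418--1429.
\end{description}

\end{document}
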